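\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dn}[1]{\|#1\|_\diamond}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathcal{R}}

\title{Pairwise Doubly Robust Estimation of Structural Vector Autoregressions with Uncertain Short-Run Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This study asks how accurately an $n$-variable structural VAR can be estimated when any of its short-run zero restrictions may be false and statistical identification may be weak or absent. For recursive restrictions and mean independent shocks, a capped ridge estimator of the impact matrix has a mean squared error of order at most
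$n^2/T+\sum_{i<j}\min\{b_{ij}^2,\log(e+n/\gamma_{ij})/(T\gamma_{ij}^2)\}$.
Here $b_{ij}$ is the true value of a restricted coefficient and $\gamma_{ij}$ is the larger absolute skewness of shocks $i$ and $j$. The bound holds in finite samples and its constant does not depend on $n$. It assumes observed i.i.d.\ reduced form shocks, a known bound on sixth moments, and a known parameter set that labels the shocks and limits simultaneous feedback. The estimator is therefore root-$T$ consistent if, for each pair of shocks, the restriction is true or one of the two shocks is skewed. It does not need to know which. Versions of the bound cover non-recursive restrictions, kurtosis, heteroskedasticity, and a single shock of interest. Lower bounds are proved for recursive restrictions, small skewness, and impact matrices near the identity. For fixed $n$, the bound without the logarithm is the minimax rate of a researcher who knows how large each violation can be, and the logarithm is unavoidable for a researcher who does not.
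\end{abstract}

\section{Introduction}

A structural vector autoregression (SVAR) can be identified by economic restrictions or by the stochastic properties of its shocks. Both routes can fail. A false zero restriction makes the estimator inconsistent. Statistical identification is imprecise when the shocks are close to Gaussian, see Montiel Olea et al.\ (2022). An applied researcher usually has doubts about both.

Keweloh (2023) proposes to use both sources together. His ridge estimator shrinks a non-Gaussian estimator towards zero restrictions, with weights that fall when the data contradict a restriction and rise when shocks look Gaussian. The support for the estimator comes from simulations, and the design presumes that the statistical approach is able to judge the restrictions. This leaves the main question open. What can be achieved if an unknown subset of the restrictions is false, by unknown amounts, and the statistical evidence has unknown strength?

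This study shows that the question can be answered one pair of shocks at a time. Consider the recursive restrictions $b_{ij}=0$ for $i<j$ on the impact matrix, and mean independent shocks with skewness $\gamma_1,\dots,\gamma_n$. Let $\gamma_{ij}=\max(|\gamma_i|,|\gamma_j|)$. I construct an estimator $\hat B$ of the true matrix $B_0$ with
\begin{equation}\label{eq:intro}
E\|\hat B-B_0\|^2\le C\Bigg[\frac{n^2}{T}+\sum_{i<j}\min\bigg\{b_{0,ij}^2,\ \frac{\log(e+n/\gamma_{ij})}{T\gamma_{ij}^2}\bigg\}\Bigg].
\end{equation}
The result requires observed i.i.d.\ reduced form shocks, a known bound on sixth moments, and a known parameter set that labels the shocks and limits simultaneous feedback. It requires no lower bound on the skewness and no gap between true and false restrictions. The constant depends on neither $n$ nor $T$.

The first term in \eqref{eq:intro} is the order of the error of a correctly specified Cholesky estimator. Each restriction then adds the smaller of two costs: its squared violation, or the cost of separating the two shocks statistically. A true restriction adds nothing, even if both shocks are Gaussian. A false restriction adds a term of order $1/T$ if one of its two shocks is clearly skewed. I call this property \emph{pairwise double robustness}. It gives root-$T$ consistency in models where the Cholesky estimator is inconsistent and the higher moments do not identify the SVAR.

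The general result applies to any set of off-diagonal zero restrictions, and to any statistical approach that is based on jointly diagonalizable moment matrices. A sharper bound holds for a single shock $k$ when $n$ is fixed and the restrictions are recursive. A false restriction $b_{ij}=0$ then slows the estimation of the impact of shock $k$ only if $i\le k\le j$ and all three shocks are hard to separate statistically.

Lower bounds show that \eqref{eq:intro} describes the problem itself. They are proved for recursive restrictions, small skewness, and a neighborhood of the identity matrix. For fixed $n$, the right side without the logarithm is the minimax rate when a bound on each violation is known. When these bounds are unknown, the factor $\log(1/\gamma_{ij})$ cannot be replaced by a factor of smaller order. For growing $n\le\sqrt T$, the lower bound loses at most a further factor of order $\log T$. In contrast, uncertain restrictions cannot reduce the order of the length of a uniformly valid confidence interval for a restricted coefficient.

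Several ideas come from earlier work. The form of \eqref{eq:intro} is that of the oracle inequalities of Donoho and Johnstone (1994) for normal means. The logarithmic cost of performing well at a restricted value goes back to Bickel (1983), Lepski (1990), and Brown and Low (1996). Liao (2013), Cheng et al.\ (2019), and Armstrong et al.\ (2025) study shrinkage towards doubtful restrictions in econometric models. All three start from a baseline estimator that is valid without those restrictions. No such estimator is available here, since some rotations may be unidentified and the strength of identification of the others is unknown. The new step is a global stability inequality for two SVARs that fit the same moments. It holds for every pattern of strong, weak, and absent identification. To my knowledge, no uniform risk bound of this kind was previously available for SVARs.

Section 2 introduces the model. Section 3 describes statistical identification and labeling. Section 4 defines the estimator and states the upper bounds, and Section 5 states the lower bounds. Section 6 applies the results to a small and a large SVAR. Section 7 concludes. The proofs are in the Appendix.

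\section{Overview: SVAR}

Let $n\ge2$ and
\[
y_t=\alpha+A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad u_t=B_0\varepsilon_t,\qquad t=1,\dots,T,
\]
where $B_0$ is invertible, $E[\varepsilon_t]=0$, and $E[\varepsilon_t\varepsilon_t']=I$. The covariance matrix $B_0B_0'$ determines $B_0$ only up to a rotation. A rotation has $n(n-1)/2$ degrees of freedom, one for each pair of shocks.

The recursive scheme of Sims (1980) removes them with one zero per pair. Statistical approaches use heteroskedasticity (Rigobon, 2003) or non-Gaussianity (Comon, 1994; Lanne et al., 2017; Mesters and Zwiernik, 2024). They may identify only some of the shocks, see Guay (2021) and Milunovich (2026). Hoesch et al.\ (2024) develop tests that remain valid near Gaussianity. Drautzburg and Wright (2023), Carriero et al.\ (2024), and Bacchiocchi et al.\ (2024) supplement statistical information with economic restrictions that are maintained as true.

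Let $\RR$ be the set of off-diagonal positions $(i,j)$ that the researcher believes to be zero. For a pair of shocks, define the \emph{violation}
\[
v_{ij}(B):=\max\big\{|b_{kl}|:(k,l)\in\RR\cap\{(i,j),(j,i)\}\big\},
\]
with $v_{ij}(B):=\infty$ if neither position is restricted. The recursive restrictions are $\RR=\{(i,j):i<j\}$, and then $v_{ij}(B)=|b_{ij}|$ for $i<j$.

Three matrix norms are used. The Frobenius norm is $\|X\|$, the largest absolute entry is $|X|_\infty$, and the largest absolute row or column sum is $\dn{X}$. The last norm is submultiplicative and bounds the spectral norm, and
\begin{equation}\label{eq:norms}
|XYZ|_\infty\le\dn{X}|Y|_\infty\dn{Z},\qquad \|XYZ\|\le\dn{X}\|Y\|\dn{Z}.
\end{equation}
Absolute values $|X|$ and inequalities between matrices are entrywise. The $k$-th unit vector is $e_k$.

\section{Statistically identified SVAR}

\subsection{Intuition}

Take three independent shocks. The first is skewed and the other two are Gaussian. Suppose that the recursive restrictions $b_{12}=0$ and $b_{13}=0$ are false, while $b_{23}=0$ is true and $b_{22}\ne0$. The Cholesky estimator is inconsistent, and higher moments reveal only the first column of $B_0$. However, once this column is removed, a single rotation remains, and the one true restriction determines it.

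The two false restrictions must have no influence on that last rotation. The Gaussianity correction in Keweloh (2023) depends on a restriction only through its column, so it is the same for $b_{13}$ and $b_{23}$. The example suggests that it should depend on the pair. The restriction $b_{13}=0$ can be dispensed with because shock 1 is skewed, while $b_{23}=0$ cannot.

In a sample, shocks do not fall neatly into skewed and Gaussian ones, and restrictions do not fall neatly into true and false ones. An estimator needs a continuous measure of each.

\subsection{Identification}

I assume that there are moment matrices $M_0,\dots,M_q$ with $q\ge1$ and
\begin{equation}\label{eq:moments}
M_0=B_0B_0',\qquad M_a=B_0\Lambda_aB_0',\qquad \Lambda_a=\operatorname{diag}(\lambda_{a1},\dots,\lambda_{an}),\quad a=1,\dots,q.
\end{equation}
The diagonal matrices are unknown. The moments are scaled by known constants so that $|\lambda_{ai}|\le1$, and $\Lambda_0:=I$. Up to this scaling, and provided that the moments exist, the following approaches have the form \eqref{eq:moments}.
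\begin{enumerate}
\item \emph{Skewness.} If the shocks are mean independent, $E[\varepsilon_{it}|\varepsilon_{-it}]=0$, then $M_a=E[u_{at}u_tu_t']$ has $\lambda_{ai}=b_{0,ai}\gamma_i$, where $\gamma_i=E[\varepsilon_{it}^3]$. The shocks may share a volatility factor.
\item \emph{Kurtosis.} If the shocks are independent, the slice $(a,a')$ of the fourth cumulant tensor of $u_t$ has diagonal entries $b_{0,ai}b_{0,a'i}\kappa_i$, where $\kappa_i$ is the excess kurtosis, see Cardoso and Souloumiac (1993).
\item \emph{Heteroskedasticity.} If the shocks are uncorrelated given an observed variable $z_{at}$, such as a regime indicator, then $M_a=E[z_{at}u_tu_t']$ has $\lambda_{ai}=E[z_{at}\varepsilon_{it}^2]$.
\end{enumerate}
Matrices of different types can be pooled. The \emph{separation} of a pair and of a triple of shocks is
\[
d_{ij}:=\max_a|\lambda_{ai}-\lambda_{aj}|\in[0,2],\qquad d_{ijk}:=\max(d_{ij},d_{ik},d_{jk}).
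\]
If $d_{ij}=0$, a rotation of shocks $i$ and $j$ changes none of the moments. No assumption below bounds the separations away from zero.

\subsection{Labeling}

A restriction refers to a named shock, so the parameter set must fix the names. Let $\BB$ be a known compact set of invertible matrices that contains $B_0$, and let $K\ge1$.

\begin{assumption}[Labeling]\label{a:label}
If $B,\tilde B\in\BB$ and $|BB'-\tilde B\tilde B'|_\infty\le1/K$, then every diagonal entry of $B^{-1}\tilde B$ is at least $1/K$.
\end{assumption}

When the two covariance matrices are equal, $(B^{-1}\tilde B)_{ii}$ is the correlation between the two versions of shock $i$. The assumption thus says that shocks with the same name are positively correlated.

Let $G(B)$ have off-diagonal entries $|b_{ij}|/b_{ii}$ and a zero diagonal.

\begin{assumption}[Bounded feedback]\label{a:feed}
Every $B$ in the convex hull of $\BB$ satisfies $1/K\le b_{ii}\le K$ for all $i$ and $\dn{\sum_{l\ge0}G(B)^l}\le K$.
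\end{assumption}

This is a uniform version of the classical $H$-matrix property. Appendix B verifies the following sufficient conditions.
\begin{enumerate}
\item[(a)] Assumption \ref{a:label} holds for some $K$ if, for all $B\in\BB$, shock $i$ has a correlation above $1/\sqrt2$ with a reference shock whose definition depends only on $BB'$. Examples of reference shocks are $u_{it}$ and the $i$-th Cholesky shock.
\item[(b)] Assumption \ref{a:feed} holds for some $K$ if the diagonal entries are positive and $G(B)\le\bar G$ on $\BB$ for a matrix $\bar G$ with spectral radius below one.
\item[(c)] Both assumptions hold for all $n$, with $K$ depending only on $\eta>0$, if every $B\in\BB$ is diagonally dominant in the sense that
\[
\eta+\max\Big\{\sum_{j\ne i}|b_{ij}|,\ \sum_{j\ne i}|b_{ji}|\Big\}\le b_{ii}\le1/\eta\quad\text{for all }i.
\]
\end{enumerate}

\subsection{Estimation}

The data enter through estimates $\hat M_0,\dots,\hat M_q$. The basic error bounds hold for arbitrary estimates, including sample moments of VAR residuals. Bounds on the mean squared error use the following condition.

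\begin{assumption}\label{a:tail}
For a known $\sigma>0$, every entry $\zeta$ of every $\hat M_a-M_a$ satisfies $E\exp(T\zeta^2/\sigma^2)\le2$.
\end{assumption}

The assumption does not require thin-tailed shocks. For i.i.d.\ data, a median-of-means estimator of third moments satisfies it under a known bound on sixth moments, see Lemma \ref{l:mom}.

\section{Incorporating restrictions of unknown validity}

Let $\Theta$ be the set of all $\theta=(B,\Lambda_1,\dots,\Lambda_q)$ with $B\in\BB$ and $|\lambda_{ai}|\le1$, and let $\theta_0$ be the true value. Violations and separations are now functions of $\theta$. Put $N:=(q+1)n^2$. The fit of a candidate is
\[
F(\theta):=\|\hat M_0-BB'\|^2+\frac{\exp\big(T\,m(\theta)^2/\sigma^2\big)}{(q+1)T},\qquad
m(\theta):=\max_{0\le a\le q}|\hat M_a-B\Lambda_aB'|_\infty .
\]
Its penalty is
\[
P(\theta):=\sum_{i<j}\min\{v_{ij}^2,\tau(d_{ij})\},\qquad
\tau(d):=\min\Big\{1,\frac{\log(N/d)}{Td^2}\Big\},\qquad \tau(0):=1 .
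\]
The \emph{capped ridge estimator} $\hat B$ is the first component of
\[
\hat\theta\in\argmin_{\theta\in\Theta}\ F(\theta)+P(\theta).
\]
The criterion is continuous on a compact set, so a measurable minimizer exists.

The penalty is quadratic for small violations. It becomes flat once a violation exceeds the statistical uncertainty about the pair concerned, and a clearly false restriction then stops pulling on $B$. The exponential in $F$ means that a weakly separated pair needs stronger evidence before its restriction is given up. No cross-validation is involved.

\begin{proposition}\label{p:main}
Let $\RR$ be any set of off-diagonal positions, and suppose that \eqref{eq:moments} and Assumptions \ref{a:label} and \ref{a:feed} hold. There is a constant $C$, depending only on $K$ and $\sigma$, such that for every realization of the estimated moments
\[
\|\hat B-B_0\|^2\le C\,[F(\theta_0)+P(\theta_0)].
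\]
If Assumption \ref{a:tail} also holds, then
\[
E\|\hat B-B_0\|^2\le C\Big[\frac{n^2}{T}+P(\theta_0)\Big].
\]
\end{proposition}

\begin{proof}
See Appendix A.2. The proof shows that the squared distance between any two candidates is bounded by a constant times the sum of their criterion values.
\end{proof}

Adding a restriction to a previously unrestricted pair can only lower $P(\theta_0)$, whether the restriction is true or not. If both $b_{ij}$ and $b_{ji}$ are restricted, they are judged together through the maximum in $v_{ij}$. The maximum cannot be replaced by a minimum. With two Gaussian shocks, both Cholesky orderings fit the data, and each satisfies one of the two restrictions.

Applications often concern a single shock $k$. For recursive restrictions, define
\[
P_k(\theta):=\sum_{i\le k\le j,\ i<j}\min\{b_{ij}^2,\tau(d_{ijk})\},
\]
and let $\hat B^{(k)}$ be obtained by minimizing $F+P_k$ over $\Theta$. The next result does not need Assumption \ref{a:feed}, but its constant may depend on the dimension.

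\begin{proposition}\label{p:shock}
Let the restrictions be recursive. Suppose that \eqref{eq:moments} and Assumption \ref{a:label} hold and that no $B\in\BB$ has a vanishing principal minor. There is a constant $C$, depending only on $n$, $\BB$, $K$, $q$, and $\sigma$, such that
\[
\|(\hat B^{(k)}-B_0)e_k\|^2\le C\,[F(\theta_0)+P_k(\theta_0)].
\]
Under Assumption \ref{a:tail}, the expectation of the left side is at most $C[1/T+P_k(\theta_0)]$. Both conclusions of Proposition \ref{p:main} also hold with such a constant.
\end{proposition}

\begin{proof}
See Appendix A.3.
\end{proof}

If all separations are zero, the proposition contains the result of Christiano et al.\ (1999) that a block recursive structure around shock $k$ is enough to identify that shock. If all $d_{ik}$ with $i\ne k$ are bounded away from zero, it gives a uniform root-$T$ rate whatever the restrictions. It also covers all cases between these two.

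The first corollary states Proposition \ref{p:main} under primitive conditions and gives \eqref{eq:intro}. Division by zero is read as $\infty$.

\begin{corollary}\label{c:skew}
Suppose that Assumptions \ref{a:label} and \ref{a:feed} hold and that $u_1,\dots,u_T$ are observed and i.i.d. Let the shocks be mean independent with $E[\varepsilon_{it}^6]\le\mu$ for a known $\mu$. With the third-moment matrices and the moment estimates of Lemma \ref{l:mom},
\[
E\|\hat B-B_0\|^2\le C\Bigg[\frac{n^2}{T}+\sum_{i<j}\min\bigg\{v_{ij}(B_0)^2,\ 1,\ \frac{\log(e+n/\gamma_{ij})}{T\gamma_{ij}^2}\bigg\}\Bigg],
\]
where $C$ depends only on $K$ and $\mu$. If the shocks are independent with $E[\varepsilon_{it}^8]\le\mu$ and the fourth-cumulant matrices are added, the bound holds with $\gamma_{ij}$ replaced by $\max(|\gamma_i|,|\gamma_j|,|\kappa_i|,|\kappa_j|)$.
\end{corollary}

The second corollary allows for serial dependence and estimated residuals, because it only requires root-$T$ consistent moments.

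\begin{corollary}\label{c:dr}
Fix $n$, $q$, $\theta_0$, and any $\sigma>0$. Suppose that the conditions of Proposition \ref{p:main} or \ref{p:shock} hold, with Assumption \ref{a:tail} replaced by $\hat M_a-M_a=O_p(T^{-1/2})$. Suppose also that at $\theta_0$ every pair has $v_{ij}=0$ or $d_{ij}>0$.
\begin{enumerate}
\item Then $\hat B-B_0=O_p(T^{-1/2})$.
\item For each $\mathcal V\subseteq\RR$, let $\hat B_{\mathcal V}$ be an estimator, and suppose that $\hat B_{\mathcal V_0}$ is root-$T$ consistent for the set $\mathcal V_0$ of true restrictions. Let $r_T\to0$ and $\sqrt T r_T\to\infty$, and put $\hat{\mathcal V}=\{(i,j)\in\RR:|\hat b_{ij}|\le r_T\}$. Report $\hat B_{\hat{\mathcal V}}$ if it is within distance $r_T$ of $\hat B$, and $\hat B$ otherwise. The reported estimator equals $\hat B_{\mathcal V_0}$ with probability tending to one.
\end{enumerate}
\end{corollary}

The second statement gives the limit distribution of a researcher who knows which restrictions are true, even if several shocks are Gaussian. The refinement adds at most a term of order $r_T^2$ to the risk bounds. Some loss of this kind accompanies any consistent selection of restrictions, see Leeb and P\"otscher (2008).

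\section{Limits to finite sample performance}

This section considers recursive restrictions, identification by skewness, and observed i.i.d.\ reduced form shocks. Let
\[
\BB_*:=\{B:\dn{B-I}\le1/4\},\qquad \BB(\delta):=\{B\in\BB_*:|b_{ij}|\le\delta_{ij}\text{ for all }i<j\},
\]
where $\delta$ is a nonnegative strictly upper triangular matrix with $\dn{\delta}\le1$. The set $\BB_*$ satisfies condition (c), so Corollary \ref{c:skew} applies to it. Write $\gamma_{ijk}=\max(|\gamma_i|,|\gamma_j|,|\gamma_k|)$. Let $\nu$ be the number of distinct values of $\lfloor\log_2\max(|\gamma_i|,T^{-1/2})\rfloor$. Then $\nu\le\min(n,2+\log_2T)$, and $\nu=1$ if all shocks are equally skewed.

\begin{proposition}\label{p:lower}
There are absolute constants $c,\gamma_*>0$ with the following property. For all $\gamma_1,\dots,\gamma_n\in[-\gamma_*,\gamma_*]$, there are independent shocks with these skewnesses and sixth moments equal to $15$ such that the following statements hold. They apply to every estimator $\check B$ and every confidence interval, including those that use the distribution of the shocks.
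\begin{enumerate}
\item If $n^2\le T$, then
\[
\sup_{B_0\in\BB(\delta)}E\|\check B-B_0\|^2\ge\frac c\nu\Bigg[\frac{n^2}T+\sum_{i<j}\min\Big\{\delta_{ij}^2,\frac1{T\gamma_{ij}^2}\Big\}\Bigg].
\]
An estimator that knows $\delta$ attains the expression in brackets up to a factor depending only on $n$.
\item For $i\le k\le j$ with $i<j$,
\[
\sup_{B_0\in\BB(\delta)}E\|(\check B-B_0)e_k\|^2\ge c\Big[\frac1T+\min\Big\{\delta_{ij}^2,\frac1{T\gamma_{ijk}^2}\Big\}\Big].
\]
\item For $i<j$, let $\ell=\min\{T,\log(1/\gamma_{ij})/\gamma_{ij}^2\}$. There is a $B_1\in\BB_*$ that violates only the restriction $b_{ij}=0$ and for which
\[
E_{I}[\check b_{ij}^2]\ge\frac{c\sqrt\ell}{T}\qquad\text{or}\qquad E_{B_1}[(\check b_{ij}-b_{1,ij})^2]\ge\frac{c\,\ell}{T}.
\]
\item Let $i<j$ and $\pi>1/2$. A confidence interval for $b_{ij}$ with coverage at least $\pi$ throughout $\BB_*$ has expected length at least $c_\pi\min\{1,1/(\sqrt T\gamma_{ij})\}$ at $B_0=I$. The constant $c_\pi>0$ depends only on $\pi$.
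\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix A.5. The first statement uses Assouad's lemma, the third uses the argument of Brown and Low (1996), and the fourth uses that of Low (1997).
\end{proof}

The first two statements show that the terms in Propositions \ref{p:main} and \ref{p:shock} are the right ones for skewed shocks. The third gives the cost of not knowing the violations. Fix $n$, and let $T\to\infty$ and $\gamma_{ij}\to0$, so that $\ell\to\infty$. An estimator with risk of order $1/T$ under true restrictions eventually rules out the first alternative. Under a single false restriction, its risk is then at least of order
\[
\min\Big\{1,\frac{\log(1/\gamma_{ij})}{T\gamma_{ij}^2}\Big\}.
\]
This is the rate in Corollary \ref{c:skew}. In particular, such an estimator can have uniformly vanishing risk against a false restriction $b_{ij}=0$ if and only if $T\gamma_{ij}^2/\log T\to\infty$.

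The fourth statement concerns the narrow bands that shrinkage produces around true restrictions. If their length is of smaller order than $\min\{1,1/(\sqrt T\gamma_{ij})\}$, they must undercover when the restriction is slightly false.

\section{Application - A small and a large SVAR}

\subsection{Four variables}

The main simulation in Keweloh (2023) uses
\[
B_0=\begin{bmatrix}10&0&0&0\\5&10&0&0\\5&5&10&5\\5&5&5&10\end{bmatrix}.
\]
Each shock explains at least $4/7$ of the variance of its own reduced form shock, and $G(B_0)$ has spectral radius $1/2$. By conditions (a) and (b), $B_0$ is an interior point of a set that satisfies Assumptions \ref{a:label} and \ref{a:feed}.

The only false recursive restriction is $b_{34}=0$, so the sum in \eqref{eq:intro} has one term. The capped ridge estimator is root-$T$ consistent as soon as shock 3 or shock 4 is skewed. The other three shocks may all be Gaussian. If shocks 3 and 4 are independent Gaussian shocks, a rotation turns the model into an observationally equivalent recursive one. This explains why the false restriction is not corrected in Keweloh's simulation with three Gaussian shocks.

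\subsection{Many variables}

Let $B_0\in\BB_*$, and let all shocks have absolute skewness $\gamma\le\gamma_*$. Suppose that $s\ge1$ of the recursive restrictions are false, at unknown positions. Under the conditions of Corollary \ref{c:skew},
\[
E\|\hat B-B_0\|^2\le C\Big[\frac{n^2}T+\frac{s\log(e+n/\gamma)}{T\gamma^2}\Big].
\]
The cost of weak skewness is paid for $s$ coefficients and not for all $n(n-1)/2$ rotations.

Now consider a sequence with $s\log T\ll T\gamma^2\le n^2\ll T$. The risk of $\hat B$ tends to zero. The Cholesky estimator is inconsistent unless the violations vanish. Skewness alone is also insufficient: Proposition \ref{p:lower} with $\delta_{ij}=1/n$ shows that no estimator has vanishing risk uniformly over $\BB_*$. Higher moments that are too weak to estimate the SVAR can therefore still be strong enough to repair its restrictions.

\section{Conclusion}

Uncertain restrictions can be used without first identifying the SVAR by other means. Under labeling and regularity conditions, it is enough that each pair of shocks is separated by a true restriction or by the moments. A capped ridge estimator uses the better source for each pair. For recursive restrictions, skewed shocks, and fixed dimension, it does so at the smallest possible order of logarithmic cost.

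The results have limits. The moment structure \eqref{eq:moments} is maintained throughout. The constants are not optimized, and I do not know whether the dependence of the logarithm on $n$ is necessary. The estimator is the global minimizer of a nonconvex criterion, and its computation and numerical performance are not studied here.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Afsari, B. (2008). Sensitivity analysis for the problem of matrix joint diagonalization. \emph{SIAM Journal on Matrix Analysis and Applications} 30.
\item Armstrong, T. B., P. Kline, and L. Sun (2025). Adapting to misspecification. \emph{Econometrica} 93.
\item Auddy, A. and M. Yuan (2023). Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications. \emph{Information and Inference} 12.
\item Bacchiocchi, E., A. Bastianin, T. Kitagawa, and E. Mirto (2024). Partially identified heteroskedastic SVARs. arXiv:2403.06879.
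\item Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}. Academic Press.
\item Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24.
\item Cardoso, J.-F. and A. Souloumiac (1993). Blind beamforming for non-Gaussian signals. \emph{IEE Proceedings F} 140.
\item Carriero, A., M. Marcellino, and T. Tornese (2024). Blended identification in structural VARs. \emph{Journal of Monetary Economics} 146.
\item Cheng, X., Z. Liao, and R. Shi (2019). On uniform asymptotic risk of averaging GMM estimators. \emph{Quantitative Economics} 10.
\item Christiano, L. J., M. Eichenbaum, and C. L. Evans (1999). Monetary policy shocks: What have we learned and to what end? In \emph{Handbook of Macroeconomics} 1A.
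\item Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing} 36.
\item Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44.
\item Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.
\item Drautzburg, T. and J. H. Wright (2023). Refining set-identification in VARs through independence. \emph{Journal of Econometrics} 235.
\item Guay, A. (2021). Identification of structural vector autoregressions through higher unconditional moments. \emph{Journal of Econometrics} 225.
\item Hoesch, L., A. Lee, and G. Mesters (2024). Locally robust inference for non-Gaussian SVAR models. \emph{Quantitative Economics} 15.
\item Keweloh, S. A. (2023). Uncertain short-run restrictions and statistically identified structural vector autoregressions. arXiv:2303.13281.
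\item Lanne, M., M. Meitz, and P. Saikkonen (2017). Identification and estimation of non-Gaussian structural vector autoregressions. \emph{Journal of Econometrics} 196.
\item Leeb, H. and B. M. P\"otscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics} 142.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35.
\item Liao, Z. (2013). Adaptive GMM shrinkage estimation with consistent moment selection. \emph{Econometric Theory} 29.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25.
\item Mesters, G. and P. Zwiernik (2024). Non-independent components analysis. \emph{Annals of Statistics} 52.
\item Milunovich, G. (2026). Identification through heteroskedasticity in one lemma: Partial identification, an eigenvalue construction, and a caution on rank tests. arXiv:2610.41361.
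\item Montiel Olea, J. L., M. Plagborg-M{\o}ller, and E. Qian (2022). SVAR identification from higher moments: Has the simultaneous causality problem been solved? \emph{AEA Papers and Proceedings} 112.
\item Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85.
\item Sims, C. A. (1980). Macroeconomics and reality. \emph{Econometrica} 48.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}}

\appendix
\section{Proofs}

The constant $C$ may change from line to line. It depends only on the quantities listed in the result being proved.

\subsection{Two candidates that fit the same moments}

Under Assumption \ref{a:feed}, a matrix in the convex hull of $\BB$ can be written as $B=D(I+H)$ with $D=\operatorname{diag}(b_{ii})$ and $|H|=G(B)$. The Neumann series gives $\dn{B}\le K^2$ and $\dn{B^{-1}}\le K^2$. In the setting of Proposition \ref{p:shock}, both norms are bounded on $\BB$ by compactness.

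Fix $\theta,\tilde\theta\in\Theta$. A tilde marks quantities evaluated at $\tilde\theta$. Define
\[
Q=B^{-1}\tilde B,\qquad \rho=\max\{m,\tilde m,\sigma/\sqrt T\},\qquad w(d)=\frac{\rho}{\rho+d},\qquad \omega=\frac{\exp(T\rho^2/\sigma^2)}{NT},
\]
and $\Xi_a=\tilde B\tilde\Lambda_a\tilde B'-B\Lambda_aB'$. The definitions of $m$ and $F$ give
\begin{equation}\label{eq:basic}
|\Xi_a|_\infty\le2\rho,\qquad \|\Xi_0\|^2\le2(F+\tilde F),\qquad n^2\omega\le e(F+\tilde F).
\end{equation}

The first lemma is an entrywise, global perturbation bound for joint diagonalizers. Related bounds are given by Afsari (2008) and Auddy and Yuan (2023).

\begin{lemma}\label{l:comm}
The quantities $|Q'-Q^{-1}|_\infty$, $|Q'Q-I|_\infty$, $|\tilde\Lambda_a-\Lambda_a|_\infty$, and $|Q\Lambda_a-\Lambda_aQ|_\infty$ are all at most $C\rho$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:Q}
B^{-1}\Xi_a(\tilde B^{-1})'=Q\tilde\Lambda_a-\Lambda_a(Q^{-1})'.
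\end{equation}
By \eqref{eq:norms}, the entries of this matrix are at most $C\rho$ in absolute value. The case $a=0$ gives the first claim, and multiplication by $Q'$ gives the second. Subtracting $\Lambda_a$ times the case $a=0$ from \eqref{eq:Q} yields
\[
|Q\tilde\Lambda_a-\Lambda_aQ|_\infty\le C\rho .
\]
The diagonal entries of this matrix are $Q_{ii}(\tilde\lambda_{ai}-\lambda_{ai})$. If $2\rho\le1/K$, Assumption \ref{a:label} gives $Q_{ii}\ge1/K$, and the third claim follows. Otherwise it follows from $|\tilde\lambda_{ai}-\lambda_{ai}|\le2\le4K\rho$. The last claim follows by subtracting $Q(\tilde\Lambda_a-\Lambda_a)$.
\end{proof}

In particular, $|\tilde d_{ij}-d_{ij}|\le C\rho$ and $|\tilde d_{ijk}-d_{ijk}|\le C\rho$.

\begin{lemma}\label{l:cap}
Let $d,\tilde d\in[0,2]$ with $|d-\tilde d|\le C\rho$, and let $x,\tilde x\in[0,\infty]$. Then
\[
\min\{x+\tilde x,w(d)\}^2\le C\big[\min\{x^2,\tau(d)\}+\min\{\tilde x^2,\tau(\tilde d)\}+\omega\big].
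\]
\end{lemma}

\begin{proof}
I first show that $w(d)^2\le C[\tau(d)+\omega]$. This is clear if $\tau(d)=1$. Otherwise put $z=T\rho^2/\sigma^2$, so that $w(d)^2\le\sigma^2z/(Td^2)$. If $z\le4\log(N/d)$, this is at most $4\sigma^2\tau(d)$. If $z>4\log(N/d)$, then $d^{-2}\le e^{z/2}/N^2$. Together with $z\le e^{z/2}$, this gives $w(d)^2\le\sigma^2\omega$.

The same bound holds for $\tilde d$. Since $\rho+\tilde d\le C(\rho+d)$, we also have $w(d)\le Cw(\tilde d)$. The lemma now follows from
$\min\{x+\tilde x,w(d)\}\le\min\{x,w(d)\}+\min\{\tilde x,w(d)\}$.
\end{proof}

\subsection{Proof of Proposition \ref{p:main}}

A restriction controls the rotation of one pair only up to the rotations of other pairs. The following comparison lemma shows that these errors do not accumulate.

\begin{lemma}\label{l:max}
Let $G\ge0$ and suppose that $\Gamma=\sum_{l\ge0}G^l$ is finite. Let $U$ and $Y$ be symmetric and nonnegative, and let $U$ have a zero diagonal. Suppose that each pair of distinct indices can be ordered as $(i,j)$ such that
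\[
U_{ij}\le Y_{ij}+(GU)_{ij}.
\]
Then $U\le\Gamma Y\Gamma'$.
\end{lemma}

\begin{proof}
The matrix $W=\Gamma Y\Gamma'$ is symmetric and nonnegative, and $W=GW+Y\Gamma'\ge GW+Y$. Let $\mathbf 1$ be the vector of ones and $z=\Gamma\mathbf 1$. Then $z\ge\mathbf 1$ and $Gz=z-\mathbf 1$. Put
\[
t=\max_{i,j}\frac{(U-W)_{ij}}{z_iz_j}
\]
and suppose that $t>0$. The maximum is attained off the diagonal. By symmetry, it is attained at an ordered pair $(i,j)$ for which the assumed inequality holds. Then
\[
t\,z_iz_j\le\sum_kG_{ik}(U-W)_{kj}\le t\,(z_i-1)z_j,
\]
which is a contradiction.
\end{proof}

\emph{Step 1: An exact linearization.} Let $\Delta=\tilde B-B$, $\bar B=(B+\tilde B)/2$, and $X=\bar B^{-1}\Delta$. Write $X^+$ and $X^-$ for the symmetric and skew-symmetric parts of $X$. The identity $\Xi_0=\Delta\bar B'+\bar B\Delta'$ gives
\begin{equation}\label{eq:sym}
2X^+=\bar B^{-1}\Xi_0(\bar B^{-1})',\qquad\text{so that}\qquad\|X^+\|\le C\|\Xi_0\|.
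\end{equation}

\emph{Step 2: The information in the moments.} The matrix $X$ is a multiple of the Cayley transform of $Q$. With $V=(I+Q)^{-1}=\bar B^{-1}B/2$, we have $X=2I-4V$ and $\dn{V}\le C$. Moreover,
\[
\Lambda_aV-V\Lambda_a=V(Q\Lambda_a-\Lambda_aQ)V.
\]
Lemma \ref{l:comm} and \eqref{eq:norms} therefore give $d_{ij}|X_{ij}|\le C\rho$. Since also $|X_{ij}|\le C$,
\begin{equation}\label{eq:stat}
|X^-_{ij}|\le Cw(d_{ij})\qquad\text{for }i\ne j.
\end{equation}

\emph{Step 3: The information in the restrictions.} Write $\bar B=D(I+H)$ as in Appendix A.1, and let $G=|H|=G(\bar B)$. From $\Delta=\bar BX$,
\[
X^-=D^{-1}\Delta-(I+H)X^+-HX^-.
\]
Let $U=|X^-|$ and $Z=|(I+H)X^+|$. By \eqref{eq:sym}, $\|Z\|\le C\|\Xi_0\|$. Order each pair so that $(i,j)\in\RR$ whenever this is possible. Then $|\Delta_{ij}|\le v_{ij}+\tilde v_{ij}$, which is trivially true for an unrestricted pair. Hence
\begin{equation}\label{eq:restr}
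U_{ij}\le K(v_{ij}+\tilde v_{ij})+Z_{ij}+(GU)_{ij}.
\end{equation}

\emph{Step 4: Combining both.} By \eqref{eq:stat} and \eqref{eq:restr}, Lemma \ref{l:max} applies with $Y_{ii}=0$ and
\[
Y_{ij}=C\min\{v_{ij}+\tilde v_{ij},w(d_{ij})\}+Z_{ij}+Z_{ji}.
\]
Thus $\|X^-\|\le K^2\|Y\|$. Since $\|\Delta\|\le K^2\|X\|$, we obtain the stability inequality
\begin{equation}\label{eq:stab}
\|\tilde B-B\|^2\le C\Big[\|\Xi_0\|^2+\sum_{i<j}\min\{v_{ij}+\tilde v_{ij},w(d_{ij})\}^2\Big].
\end{equation}
Lemma \ref{l:cap} and \eqref{eq:basic} turn it into
\begin{equation}\label{eq:two}
\|\tilde B-B\|^2\le C\,[F+P+\tilde F+\tilde P].
\end{equation}

Take $\theta=\theta_0$ and $\tilde\theta=\hat\theta$. Then $\tilde F+\tilde P\le F+P$, which proves the first claim. Under Assumption \ref{a:tail}, each entry $\zeta$ satisfies $E[\zeta^2]\le\sigma^2/T$. Bounding the maximum over the $N$ entries by their sum gives $E\exp(Tm(\theta_0)^2/\sigma^2)\le2N$. Hence
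\begin{equation}\label{eq:EF}
E\,F(\theta_0)\le(\sigma^2+2)\,n^2/T,
\end{equation}
which proves the second claim. \qed

\subsection{Proof of Proposition \ref{p:shock}}

Let
\[
t=\rho+\max_{i\le k\le j,\ i<j}\min\{|b_{ij}|+|\tilde b_{ij}|,\,w(d_{ijk})\}.
\]
I show that $\|(\tilde B-B)e_k\|\le Ct$. Since $\BB$ is bounded, we may assume that $t<1/(2K)$. Below, $O(t)$ denotes a term whose norm is at most $Ct$.

\emph{Step 1: A group of weakly separated shocks.} Join two indices $i$ and $l$ if $d_{il}\le\rho/(2nt)$, and let $S$ be the connected component of $k$. The separations satisfy the triangle inequality. For $i,j\in S$ we therefore have $d_{ijk}<\rho/(2t)$. Since also $\rho<\rho/(2t)$, this implies $w(d_{ijk})>t$. The definition of $t$ then gives
\begin{equation}\label{eq:inside}
|b_{ij}|+|\tilde b_{ij}|\le t\qquad\text{for }i,j\in S\text{ with }i\le k\le j,\ i<j.
\end{equation}
For $i\in S$ and $l\notin S$, we have $d_{il}>\rho/(2nt)$. By Lemma \ref{l:comm}, the entries $(i,l)$ and $(l,i)$ of $Q$ and of $Q^{-1}$ are then $O(t)$.

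\emph{Step 2: The restrictions inside the group.} Let $J$ be either $\{i\in S:i<k\}$ or $\{i\in S:i\le k\}$, and let $L=S\setminus J$. Suppose that both sets are nonempty. By \eqref{eq:inside}, the submatrices $B_{JL}$ and $\tilde B_{JL}$ are $O(t)$. The block $(J,L)$ of $\tilde B=BQ$ reads
\[
\tilde B_{JL}=B_{JJ}Q_{JL}+B_{JL}Q_{LL}+O(t).
\]
The inverse of $B_{JJ}$ is bounded on $\BB$ by compactness, so $Q_{JL}=O(t)$. The same argument applied to $B=\tilde BQ^{-1}$ gives $(Q^{-1})_{JL}=O(t)$. By Lemma \ref{l:comm}, this implies $Q_{LJ}=O(t)$.

\emph{Step 3: Column $k$.} The first choice of $J$ gives $Q_{ik}=O(t)$ for $i<k$ in $S$. The second gives it for $i>k$ in $S$. Step 1 gives it for $i\notin S$. Lemma \ref{l:comm} then yields $Q_{kk}^2=1+O(t)$. Since $2\rho<1/K$, Assumption \ref{a:label} gives $Q_{kk}>0$. Hence $Qe_k=e_k+O(t)$ and $\|(\tilde B-B)e_k\|\le Ct$.

Now use $\rho^2\le\sigma^2N\omega$, Lemma \ref{l:cap}, and \eqref{eq:basic} to obtain
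\[
\|(\tilde B-B)e_k\|^2\le C\,[F+P_k+\tilde F+\tilde P_k].
\]
The claims on $\hat B^{(k)}$ follow from its definition and \eqref{eq:EF}. Finally, $\tau$ is nonincreasing, so $P_k\le P$. Summing over $k$ gives \eqref{eq:two}, and with it the claims on $\hat B$. \qed

\subsection{Proof of the corollaries}

The following construction is due to Devroye et al.\ (2016).

\begin{lemma}\label{l:mom}
Let $Y_1,\dots,Y_T$ be i.i.d.\ with $E[Y_t^2]\le\beta^2$ for a known $\beta>0$. There is an estimator $\hat Y\in[-\beta,\beta]$ with $E\exp\{T(\hat Y-E[Y_t])^2/(C\beta^2)\}\le2$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For $l=1,\dots,T$, form $l$ disjoint blocks of length $\lfloor T/l\rfloor\ge T/(2l)$. Let $I_l$ be the interval of half-length $4\beta\sqrt{l/T}$ around the median of the block means. By Chebyshev's inequality, a block mean deviates from $E[Y_t]$ by more than this amount with probability at most $1/8$. Thus $I_l$ misses $E[Y_t]$ with probability at most $2^l8^{-l/2}=2^{-l/2}$.

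Put $I_{T+1}=[-\beta,\beta]$. Let $\hat Y$ be the midpoint of $I_l\cap\dots\cap I_{T+1}$ for the smallest $l$ that makes this intersection nonempty. If all of $I_l,\dots,I_T$ contain $E[Y_t]$, then $\hat Y\in I_l$. Hence
\[
\Pr\big(T(\hat Y-E[Y_t])^2>64\beta^2l\big)\le4\cdot2^{-l/2}
\]
for $l\le T$. For $l>T$ the probability is zero. Integrating this tail bound proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:skew}]
Mean independence implies that $E[\varepsilon_{it}\varepsilon_{jt}\varepsilon_{kt}]=0$ unless $i=j=k$. Put $c_1=1/(K^2\sqrt\mu)$. Then $M_a=c_1E[u_{at}u_tu_t']$, $a=1,\dots,n$, satisfies \eqref{eq:moments} with $\lambda_{ai}=c_1b_{0,ai}\gamma_i\in[-1,1]$. Moreover,
\[
d_{ij}=c_1|B_0(\gamma_ie_i-\gamma_je_j)|_\infty\ge c_1K^{-2}\gamma_{ij}.
\]
Minkowski's inequality gives $E[u_{at}^6]\le K^{12}\mu$. Lemma \ref{l:mom}, applied to each entry, gives Assumption \ref{a:tail} with $\sigma$ depending only on $K$ and $\mu$. Since $\tau$ is nonincreasing, $N\le n^5$, and $\gamma_{ij}\le\sqrt\mu$, we have
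\[
\tau(d_{ij})\le C\min\Big\{1,\frac{\log(e+n/\gamma_{ij})}{T\gamma_{ij}^2}\Big\}.
\]
Proposition \ref{p:main} gives the first claim.

For the second claim, add the $n^2$ cumulant slices, scaled by a constant $c_2=c_2(K,\mu)$ such that the diagonal entries lie in $[-1,1]$. Then still $N\le n^5$, and
\[
d_{ij}\ge c_2|B_0(\kappa_ie_ie_i'-\kappa_je_je_j')B_0'|_\infty\ge c_2K^{-4}\max(|\kappa_i|,|\kappa_j|).
\]
A fourth cumulant is a fourth moment minus three products of second moments. Estimate each moment by Lemma \ref{l:mom}. The estimates are bounded, so the error of the cumulant is at most a constant times the sum of seven absolute errors of moments. By convexity, Assumption \ref{a:tail} holds with a larger $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dr}]
The conditions give $F(\theta_0)=O_p(1/T)$ and $P(\theta_0)=O(1/T)$, which proves the first statement. It follows that $\hat{\mathcal V}=\mathcal V_0$ with probability tending to one. The second statement follows because $\|\hat B_{\mathcal V_0}-\hat B\|=O_p(T^{-1/2})=o_p(r_T)$.
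\end{proof}

\subsection{Proof of Proposition \ref{p:lower}}

Let $\phi$ be the standard normal density. Choose a smooth, odd, compactly supported function $g$ with $\int xg\phi=0$ and $\int x^3g\phi=1$. Choose $\gamma_*\le1/e$ with $\gamma_*\sup|g|\le1/2$. Let the shocks be independent with densities $f_i=\phi\cdot(1+\gamma_ig)$. They have mean zero, skewness $\gamma_i$, and the even moments of a standard normal variable. Let $p_B$ be the density of $B\varepsilon_t$. Throughout, $c_0$ is a sufficiently small absolute constant.

\emph{Distances along a path.} Put $\psi_i=-f_i'/f_i$. Then $\psi_i(x)=x-\xi_i(x)$ with $|\xi_i|\le C|\gamma_i|$. Also $E[\psi_i(\varepsilon_i)]=E[\xi_i(\varepsilon_i)]=0$ and $E[\psi_i(\varepsilon_i)\varepsilon_i]=1$, where the time index is omitted. Along a Lipschitz path on $[0,1]$ with $\dot B=BX$, the score is
\[
\sum_iX_{ii}\big(\psi_i(\varepsilon_i)\varepsilon_i-1\big)+\sum_{i\ne j}X_{ij}\psi_i(\varepsilon_i)\varepsilon_j .
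\]
Terms that involve different sets of indices are uncorrelated. The Fisher information $\mathcal I$ is therefore at most $C\|X\|^2$. If $X$ is skew-symmetric, then $\sum_{i,j}X_{ij}\varepsilon_i\varepsilon_j=0$ and $\psi_i$ can be replaced by $-\xi_i$. If, in addition, $X$ is supported on $S\times S$ and $|\gamma_i|\le\bar\gamma$ on $S$, then $\mathcal I\le C\bar\gamma^2\|X\|^2$.

The $L^2$ distance between the square roots of the densities at the two ends of the path is at most $\frac12\int_0^1\sqrt{\mathcal I}$. The total variation distance between the two samples is at most $\sqrt T$ times this amount.

\emph{Distances for a rotation of few shocks.} Let $Q$ be orthogonal and act on at most three coordinates, on which $|\gamma_i|\le\bar\gamma$. On these coordinates, the ratio of $p_Q$ to the standard normal density is $\prod_i(1+\gamma_ig(e_i'Q'x))\ge1/8$. It differs from the ratio for $Q=I$ by at most $C\bar\gamma\|x\|\|Q-I\|$. Hence, for every invertible $B$,
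\begin{equation}\label{eq:chi}
\chi^2(p_{BQ},p_B)=\chi^2(p_Q,p_I)\le C\bar\gamma^2\|Q-I\|^2.
\end{equation}
For a sample of size $T$, one plus the $\chi^2$ divergence is raised to the power $T$.

\emph{Statement 1.} I use Assouad's lemma in the following form, see Tsybakov (2009, Chapter 2). Suppose that a family of matrices is indexed by binary variables, and that the $l$-th variable alone determines which of two values at distance $h_l$ is taken by a designated entry. If changing any one variable changes the law of the sample by at most $1/2$ in total variation, then the maximal risk is at least $\sum_lh_l^2/16$.

First take $B=I+H$, where $H$ is lower triangular with entries in $\{0,c_0/\sqrt T\}$. Since $n^2\le T$, these matrices belong to $\BB(\delta)$. The bound $\mathcal I\le C\|X\|^2$ shows that the maximal risk is at least $cn^2/T$.

Next I construct orthogonal matrices with prescribed entries above the diagonal. For symmetric $Y$, let $L(Y)$ be the lower triangular matrix with $L(Y)+L(Y)'=Y$, so that $|L(Y)|\le|Y|$. Let $H$ be strictly upper triangular with $\dn{H}\le1/16$. The map
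\[
Z\mapsto H-H'-L(Z'Z)
\]
sends the ball $\dn{Z}\le1/4$ into itself. On this ball it is a contraction with factor $1/2$, both in $\dn{\cdot}$ and in $\|\cdot\|$. Its fixed point satisfies $Z+Z'+Z'Z=0$. Thus $Q(H)=I+Z$ is orthogonal, lies in $\BB_*$, and agrees with $H$ above the diagonal. The contraction property gives
\[
\|Q(H)-Q(\tilde H)\|\le3\|H-\tilde H\|.
\]
If $H$ is supported on $S\times S$, then so is $Z$.

For $\bar\gamma>0$, let $S=\{i:|\gamma_i|\le\bar\gamma\}$. For $i<j$ in $S$, let $H_{ij}\in\{0,h_{ij}\}$ with
\[
h_{ij}=c_0\min\{\delta_{ij},1/(\sqrt T\bar\gamma)\},
\]
and set all other entries to zero. Then $Q(H)\in\BB(\delta)$. Moving one entry linearly from $0$ to $h_{ij}$ gives a path with skew-symmetric $X$ supported on $S\times S$ and $\|X\|\le3h_{ij}$. The total variation distance between its ends is at most $Cc_0\le1/2$. The maximal risk is therefore at least
\begin{equation}\label{eq:level}
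c\sum_{i<j,\ i,j\in S}\min\{\delta_{ij}^2,1/(T\bar\gamma^2)\}.
\end{equation}

Group the pairs by the value $l=\lfloor\log_2\max(\gamma_{ij},T^{-1/2})\rfloor$. There are at most $\nu$ groups. Since $\delta_{ij}\le1$, a pair in group $l$ satisfies
\[
\min\{\delta_{ij}^2,1/(T\gamma_{ij}^2)\}\le4\min\{\delta_{ij}^2,1/(T4^{l+1})\}.
\]
Apply \eqref{eq:level} with $\bar\gamma=2^{l+1}$ for the group with the largest sum. This proves the lower bound.

For the upper bound, use the moments of Corollary \ref{c:skew} and let $\tilde\theta$ minimize $m$ subject to $\tilde B\in\BB(\delta)$. Apply \eqref{eq:stab} with $\theta=\theta_0$. Then $\rho=\max\{m(\theta_0),\sigma/\sqrt T\}$, so $E[\rho^2]\le\sigma^2(1+\log 2N)/T$. The squared error is at most
\[
C\Big[n^2\rho^2+\sum_{i<j}\min\{\delta_{ij}^2,\rho^2/\gamma_{ij}^2\}\Big],
\]
and Jensen's inequality gives the claim.

\emph{Statement 2.} Comparing $I$ with $I+c_0T^{-1/2}e_ke_k'$ gives the term $1/T$. Now let
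\[
h=c_0\min\{\delta_{ij},1/(\sqrt T\gamma_{ijk})\}.
\]
If $k\in\{i,j\}$, let $B=I$ and let $Q$ be the rotation of coordinates $i$ and $j$ with $Q_{ij}=h$ and positive diagonal. If $i<k<j$, let $B=I+\frac18e_ke_i'$. In the coordinates $(i,k,j)$, let column $k$ of $Q$ be the unit vector in direction $(0,1,h/8)'$ and column $j$ the unit vector in direction $(h,-h/8,1)'$. These vectors are orthogonal. Choose column $i$ so that $Q$ is a rotation, and leave the other coordinates unchanged.

In both cases $\|Q-I\|\le Ch$. The only nonzero entry of $BQ$ above the diagonal is at $(i,j)$, and it is at most $h$. Hence $B$ and $BQ$ belong to $\BB(\delta)$. Their $k$-th columns differ by at least $h/16$. By \eqref{eq:chi}, the two samples are within $1/2$ in total variation. The two-point case of Assouad's lemma proves the claim.

\emph{Statement 3.} Note that $\ell\ge1$ and
\[
\gamma_{ij}^2\ell\le1+\log\ell .
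\]
Indeed, either $\gamma_{ij}^2\ell\le1$, or $\log\ell>2\log(1/\gamma_{ij})\ge2\gamma_{ij}^2\ell$. Let $h^2=c_0\ell/T$, and let $B_1$ be the rotation of coordinates $i$ and $j$ with $b_{1,ij}=h$ and positive diagonal. By \eqref{eq:chi}, the likelihood ratio $\mathcal L$ of $B_1$ to $I$ satisfies
\[
E_I[\mathcal L^2]\le\exp(Cc_0\gamma_{ij}^2\ell)\le\sqrt{e\ell}.
\]
If $E_I[\check b_{ij}^2]\ge h^2/(4\sqrt{e\ell})$, the first alternative holds. Otherwise the Cauchy--Schwarz inequality gives $|E_{B_1}[\check b_{ij}]|\le h/2$. The squared bias at $B_1$ is then at least $h^2/4$, which is the second alternative.

\emph{Statement 4.} Use the same rotation with $h=c'\min\{1,1/(\sqrt T\gamma_{ij})\}$. By \eqref{eq:chi}, $c'=c'(\pi)$ can be chosen so that the total variation distance is at most $\pi-1/2$. Under $B_0=I$, the interval then contains $h$ with probability at least $1/2$, and it contains $0$ with probability at least $\pi$. It contains both with probability at least $\pi-1/2$, so its expected length is at least $(\pi-1/2)h$. \qed

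\section{Labeling}

This section verifies the sufficient conditions in Section 3.3.

(a) Suppose that $BB'=\tilde B\tilde B'$. In the inner product given by the covariance, both versions of shock $i$ form an angle below $45^\circ$ with the same reference shock. Their correlation $(B^{-1}\tilde B)_{ii}$ is therefore positive. If Assumption \ref{a:label} failed for every $K$, compactness would give a pair with equal covariance matrices and a nonpositive diagonal entry.

(b) The inequalities $|b_{ij}|\le\bar G_{ij}b_{ii}$ define a convex set. On the convex hull of $\BB$ we thus have $\sum_lG(B)^l\le(I-\bar G)^{-1}$. Compactness bounds the diagonal entries.

(c) The stated inequalities define a convex set. For $B$ in this set, let $D=\operatorname{diag}(b_{ii})$ and $G=G(B)$. The row sums of $G$ are below one, so $D(I-G)$ has the nonnegative inverse $(\sum_lG^l)D^{-1}$. All row and column sums of $D(I-G)$ are at least $\eta$, so those of the inverse are at most $1/\eta$. Hence $\dn{\sum_lG^l}\le\eta^{-2}$, which gives Assumption \ref{a:feed}.

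For Assumption \ref{a:label}, let $\epsilon=|BB'-\tilde B\tilde B'|_\infty$ and $Q=B^{-1}\tilde B$. Equation \eqref{eq:Q} with $a=0$ gives $\|Qe_i\|^2\le1+C\epsilon$. Let $s$ and $\tilde s$ be the Euclidean norms of the off-diagonal parts of row $i$ of $B$ and $\tilde B$. Diagonal dominance gives $b_{ii}^2-s^2\ge\eta^2$ and $\tilde b_{ii}^2-\tilde s^2\ge\eta^2$. The sums $b_{ii}^2+s^2$ and $\tilde b_{ii}^2+\tilde s^2$ differ by at most $\epsilon$. Hence $\tilde b_{ii}^2-s^2\ge\eta^2-\epsilon/2$. Finally, $\tilde B=BQ$ implies
\[
b_{ii}Q_{ii}\ge\tilde b_{ii}-s\sqrt{1+C\epsilon}.
\]
The numbers $b_{ii}$, $\tilde b_{ii}$, and $s$ are at most $1/\eta$. Therefore $Q_{ii}$ is bounded away from zero once $\epsilon$ is small enough, with both bounds depending only on $\eta$. \qed

\end{document}
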